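# A Tight 1/log² Bound on the Truthfulness of Fair, Low-Regret Device Selection with Foresighted Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incentive mechanisms for federated learning such as FedFD collect one bid per device per round and enforce participation quotas with virtual queues. We determine how truthful such a procedure can be over the whole horizon when a device may know its own future costs. Let $\gamma$ be the largest gain per round from misreporting, and let $D$ be the largest quota deficit over any interval. Fix the number of devices, the number selected per round, and strictly feasible quotas. If $D$ is large and at most a small constant fraction of the horizon, the best $\gamma$ compatible with small regret is $\Theta(1/\log^2 D)$. The lower bound covers all randomized online mechanisms and all payments. The matching mechanism is deterministic and individually rational. It assumes known qualities and unperturbed bids, and has no budget constraint.

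## I. Introduction

We study how far the truthfulness guarantee of FedFD, the mechanism of Li, Sun and Jiang [1], can be improved. FedFD selects $K$ of $N$ devices in each round using their bids and their virtual queues, following [2], [3]. Theorem 1 of [1] considers a single round. It argues that the auction is truthful without bid perturbation, and bounds the gain from lying under perturbation by the bid range $b_{max}-b_{min}$.

A bid also changes the queues, and hence later selections. We therefore measure the gain per round over the whole horizon, in units of the bid range. The following results are for fixed $N$, $K$ and strictly feasible quotas.

1) *Lower bound.* Suppose that quota deficits never exceed $D$, where $D$ is at most a small constant fraction of the horizon. On one explicit i.i.d. instance, halving the regret of a lottery that ignores the bids requires $\gamma=\Omega(1/\log^2(2+D))$ (Theorems 1 and 2).

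2) *Matching mechanism.* With known qualities and unperturbed bids, we replace each queue by $O(\log D)$ exponentially forgetting averages. For any fixed $\zeta\in(0,1)$, large $D$ and horizon at least $D$, this gives $\gamma=O(1/\log^2D)$, individual rationality, and regret $O(D^{-1+\zeta})$ per round (Theorems 3–6).

3) *The virtual queue itself.* For identical devices and every sufficiently large score weight, the ordinary queue rule has $\gamma=\Omega(1)$ on long horizons, whatever the payments (Theorem 7). To improve on the order of the bid range, the selection rule has to change.

The closest work is that of Dai, Golrezaei and Jaillet [4]. They observe that primal-dual allocation is manipulable, and obtain a near-truthful equilibrium for agents who discount the future and have i.i.d. values. Yin, Agrawal and Zeevi [5] obtain approximate Bayesian truthfulness under quotas for identically distributed agents. Our incentive guarantee uses neither discounting nor a prior. Exact truthfulness is known to obstruct online allocation [6] and online learning of prices [7] in other models. To our knowledge, neither a lower bound on $\gamma$ for general mechanisms nor a mechanism with vanishing $\gamma$ and regret was known in the model below.

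Several tools are borrowed. The lower bound sums incentive constraints around a cycle, as in Rochet [8]. Our payments are of Groves type [9], and our debt and regret estimates adapt the drift argument of [2], [3]. Linear filtering of dual updates appears in [10]. Spreading an error over many time scales appears in selective prediction [11], and our weights are motivated by Bode's relation between gain and phase [12].

## II. System Model

1) *Devices.* There are $T$ rounds, and $1\le K<N$. In round $t$ the server chooses $x^t\in\mathcal X$, where $\mathcal X$ is the set of vectors in $\{0,1\}^N$ with $K$ ones. Device $i$ has a known quality $r_i\in[0,1]$ and a private cost $c_i^t$, and submits a bid $b_i^t$. We rescale costs and bids to $[0,1]$. Its score is $s_i^t=r_i-b_i^t$. There is no budget.

2) *Mechanisms.* A mechanism may be randomized, and $x^t$ may depend only on bids from rounds $1,\dots,t$. The total payment $P_i$ may depend on the entire run. Expected selections and payments are finite and measurable in the bids. The lower bound treats a mechanism as a black box, so bid perturbation and bandit feedback may be part of its randomness.

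3) *Truthfulness.* A mechanism is *$\gamma$-truthful* if, for every $i$, all fixed bid sequences $b_{-i}$ of the others, and all $c_i,b_i\in[0,1]^T$,

$$
\mathbb E\Big[P_i(b_i,b_{-i})-\sum_t c_i^t x_i^t(b_i,b_{-i})\Big]\le
\mathbb E\Big[P_i(c_i,b_{-i})-\sum_t c_i^t x_i^t(c_i,b_{-i})\Big]+\gamma T. \tag{1}
$$

The deviation may depend on all of $c_i$. Thus the guarantee covers a device that knows, for example, its own charging schedule. Our lower bounds use this foresight. They do not contradict single-round guarantees.

4) *Fairness.* Device $i$ has a quota $h_i\in(0,1)$, and $\sum_i h_i<K$. Hence there are $\sigma\in(0,1)$ and $x^\circ\in\operatorname{conv}\mathcal X$ with $x_i^\circ\ge h_i+\sigma$ for all $i$. Put $\Lambda=5K/\sigma$. A mechanism has *debt at most $D$* if, for all bids, all $i$ and all $t_1\le t_2$,

$$
\sum_{t=t_1}^{t_2}\big(h_i-\mathbb E x_i^t\big)\le D. \tag{2}
$$

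5) *Regret.* An instance specifies the qualities and the law of the costs. It has *coherence time* $w$ if the cost vector is constant on consecutive epochs of $w$ rounds and independent across epochs. The usual case is $w=1$. Under truthful bidding, let $\mathrm{OPT}^t$ be the supremum of $\mathbb E\langle s^t,z(c^t)\rangle$ over maps $z$ into $\operatorname{conv}\mathcal X$ with $\mathbb E z(c^t)\ge h$. The regret is

$$
\rho=\frac1T\sum_{t=1}^T\big(\mathrm{OPT}^t-\mathbb E\langle s^t,x^t\rangle\big). \tag{3}
$$

## III. Lower Bound Analysis

A long-term quota is useful because a device can be skipped when it is expensive and selected when it is cheap. The first theorem shows that this freedom disappears when $\gamma$ is too small, for every cost distribution and even if the server knows it.

**Theorem 1:** Consider a $\gamma$-truthful mechanism with debt at most $D$. Fix a device $i$ and the bids of the others. Let $i$ bid truthfully, with costs that are constant on epochs of length $w$ and i.i.d. across epochs with any law $F$ on $[0,1]$. For every measurable $\varphi$ with $0\le\varphi(c)\le1-c$ and all integers $L,q\ge1$,

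$$
\frac1T\sum_{t=1}^T\mathbb E\big[\varphi(c_i^t)(h_i-x_i^t)\big]
\le 6q^2L^2\gamma+\frac2q+\frac{D}{w2^L}+\frac DT. \tag{4}
$$

*Proof:* For a bid sequence $c=(c_1,\dots,c_T)$ of device $i$, let $y_t(c)$ be its selection probability in round $t$. This depends only on $c_1,\dots,c_t$. Let $U(c)$ be its expected utility when its costs and bids both equal $c$. A device with costs $c'$ can bid $c$, so Eq. (1) gives

$$
U(c')\ge U(c)-\sum_t(c'_t-c_t)\,y_t(c)-\gamma T. \tag{5}
$$

In particular, $U$ is bounded and

$$
|U(c')-U(c)|\le\|c'-c\|_1+\gamma T. \tag{6}
$$

Partition the positive integers into consecutive *$k$-blocks* of length $w2^k$. Each $(k+1)$-block has two $k$-blocks as its halves. All sequences are cut off at $T$. Let $\Phi_k(F)=\mathbb E U(c)/T$, where $c$ is constant on $k$-blocks and i.i.d. across them with law $F$.

**Lemma 1 (Change of Time Scale):** For every $F$,

$$
|\Phi_0(F)-\Phi_L(F)|\le(q^2L^2+1)\gamma+1/q. \tag{7}
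$$

*Proof of Lemma 1:* We join the two cost processes by $q^2L^2$ steps in which the sum in Eq. (5) has mean zero.

Define $g$ on the circle $\mathbb R/\mathbb Z$ by $g(\theta)=F^{-1}(2|\theta|)$ for $|\theta|\le1/2$, where $F^{-1}:[0,1]\to[0,1]$ is the quantile function. For uniform $\theta$, the value $g(\theta)$ has law $F$. Every superlevel set of $g$ is an arc, so $\int|g(\theta+\delta)-g(\theta)|\,d\theta\le2|\delta|$.

Put $n=q^2L$, and define $(Jf)(\theta)=\mathbb E f(\theta+W/n)$ with $W$ uniform on $[-1/2,1/2]$. For $0\le j\le nL$, taking independent copies of $W$ gives

$$
\|J^jg-g\|_{L^1}\le\frac2n\,\mathbb E|W_1+\dots+W_j|\le\frac2n\sqrt{\frac{nL}{12}}\le\frac1q. \tag{8}
$$

For angles $\alpha\in(\mathbb R/\mathbb Z)^T$ and exponents $e\in\mathbb Z_{\ge0}^T$, define $c(\alpha,e)\in[0,1]^T$ by $c(\alpha,e)_t=(J^{e_t}g)(\alpha_t)$. Call a random $\alpha$ *$k$-uniform* if it is constant on $k$-blocks and takes independent uniform values on them. For such $\alpha$, put $M_k(e)=\mathbb E U(c(\alpha,e))/T$. Thus $M_k(0)=\Phi_k(F)$.

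Let $\ell^k\in\{0,1\}^T$ mark the rounds in the first half of their $(k+1)$-block. We claim that, for every $e$,

$$
M_k(e)\ge M_{k+1}(e+n\ell^k)-n\gamma,\qquad
M_{k+1}(e)\ge M_k(e+n\ell^k)-n\gamma. \tag{9}
$$

For each $(k+1)$-block $B$, draw a uniform angle $\theta_B$ and a copy $W_B$ of $W$, all independently. For $0\le j\le n$, set

$$
\alpha_t^{(j)}=\theta_B+\frac jn W_B\,\ell_t^k\quad(t\in B),\qquad
c^{(j)}=c\big(\alpha^{(j)},\,e+(n-j)\ell^k\big).
$$

Then $\alpha^{(0)}$ is $(k+1)$-uniform and $\alpha^{(n)}$ is $k$-uniform. For $j<n$ and $t\in B$, there are two cases.

- *Round $t$ is in the second half of $B$.* Then $c_t^{(j+1)}=c_t^{(j)}$.
- *Round $t$ is in the first half of $B$.* The angles $\alpha_1^{(j)},\dots,\alpha_t^{(j)}$ are determined by the variables of earlier blocks and by $\theta_B+jW_B/n$ modulo 1. Since $\theta_B$ is uniform, they are jointly independent of $W_B$. Given these angles, the mean of $c_t^{(j+1)}$ is therefore $(J\,J^{e_t+n-j-1}g)(\alpha_t^{(j)})=c_t^{(j)}$.

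The probability $y_t(c^{(j)})$ is a function of $\alpha_1^{(j)},\dots,\alpha_t^{(j)}$. In both cases it follows that

$$
\mathbb E\big[(c_t^{(j+1)}-c_t^{(j)})\,y_t(c^{(j)})\big]=0.
$$

By Eq. (5), $\mathbb EU(c^{(j+1)})\ge\mathbb EU(c^{(j)})-\gamma T$. Summing over $j$ proves the first inequality in Eq. (9). For the second, use $\alpha^{(n-j)}$ in place of $\alpha^{(j)}$ and keep the same exponents. The argument is unchanged because $W$ is symmetric.

Let $e^*=n\sum_{k=0}^{L-1}\ell^k$, whose entries are at most $nL$. Iterating Eq. (9) yields

$$
M_0(0)\ge M_L(e^*)-nL\gamma,\qquad M_L(0)\ge M_0(e^*)-nL\gamma.
$$

By Eq. (6) and Eq. (8), $|M_k(e^*)-M_k(0)|\le1/q+\gamma$ for each $k$. This proves the lemma. □

Let $F'$ be the law of $c+\varphi(c)$ for $c\sim F$, and write $c'_t=c_t+\varphi(c_t)$. Applying Eq. (5) to costs that are i.i.d. across $0$-blocks gives

$$
\frac1T\sum_t\mathbb E[\varphi(c_t)y_t(c)]\ge\Phi_0(F)-\Phi_0(F')-\gamma. \tag{10}
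$$

Next take costs that are i.i.d. across $L$-blocks, and apply Eq. (5) with $c$ and $c'$ exchanged. On each block $B$, the value $\varphi(c_t)\in[0,1]$ is constant, and $\sum_{t\in B}y_t(c')\ge h_i|B|-D$ by Eq. (2). There are at most $T/(w2^L)+1$ blocks. Hence

$$
\Phi_L(F)-\Phi_L(F')\ge h_i\,\mathbb E_F\varphi-\frac D{w2^L}-\frac DT-\gamma. \tag{11}
$$

Combine Eq. (10) and Eq. (11) using Lemma 1 for $F$ and $F'$. The total coefficient of $\gamma$ is $2q^2L^2+4\le6q^2L^2$, which gives Eq. (4). ■

Define the instance $\mathcal I_w$ as follows. All qualities are equal, and devices $2,\dots,N$ always have cost $0$. In each epoch of length $w$, device 1 independently has cost $0$ with probability $h_1$ and cost $1/2$ otherwise.

Since $\sum_i h_i<K\le N-1$, some lottery over $\mathcal X$ meets all quotas and selects device 1 with probability exactly $h_1$. Coupling this lottery with the costs so that device 1 is selected exactly when its cost is $0$ gives a fair rule of zero cost. The regret of any mechanism on $\mathcal I_w$ is therefore

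$$
\rho=\frac1T\sum_t\mathbb E[c_1^tx_1^t]. \tag{12}
$$

Running the lottery independently of the bids is exactly truthful with a fixed price, and has regret

$$
\rho_0=h_1(1-h_1)/2.
$$

**Theorem 2:** There is $\kappa>0$, depending only on $h_1$, with the following property. If a $\gamma$-truthful mechanism has debt at most $D\le\rho_0T/8$ and regret at most $\rho_0/2$ on $\mathcal I_w$, then

$$
\gamma\ge\frac{\kappa}{\log^2(2+D/w)}. \tag{13}
$$

*Proof:* Apply Theorem 1 to device 1 with

$$
\varphi(c)=\min\{c,1-c\},\qquad q=\lceil16/\rho_0\rceil,\qquad
L=\Big\lceil\log_2\Big(2+\frac{8D}{\rho_0w}\Big)\Big\rceil.
$$

By Eq. (12), the left side of Eq. (4) is $\rho_0-\rho\ge\rho_0/2$. Each of the last three terms on the right is at most $\rho_0/8$. Hence $\gamma\ge\rho_0/(48q^2L^2)$. ■

## IV. Mechanism Design and Complexity Analysis

We now describe the multi-scale queue mechanism, MSQ. Its parameters are an integer $L\ge1$ and a real $H\ge1$.

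1) *Weights.* Let $\beta_0=1$ and $v_0=L^2H$. For $1\le k\le2L$, let

$$
\beta_k=\frac{2^{k-2L}}H,\qquad
v_k=\begin{cases}k/L^2,&k\le L,\\[2pt] L^2/(2L+1-k)^3,&k>L.\end{cases} \tag{14}
$$

For $0\le k\le2L$, put $\epsilon_k=2\beta_k/(1+\beta_k)\in(0,1]$ and $m_k=v_k/(1+\beta_k)$. Let $\eta=\sum_km_k$. Then $\epsilon_0=1$, $\eta\ge\max\{1,L^2H/2\}$, and $\sum_{k\ge1}m_k\le3L^2$.

2) *Selection.* The server keeps vectors $A_0^t,\dots,A_{2L}^t\in\mathbb R^N$, all zero at $t=1$. With ties broken by device index, round $t$ consists of

$$
\mu^t=\frac1\eta\sum_km_kA_k^t,\qquad
x^t=\arg\max_{x\in\mathcal X}\langle s^t+\mu^t,x\rangle,\qquad a^t=h-x^t, \tag{15}
$$

$$
\lambda^t=\big[\mu^t+a^t/\eta\big]^+,\qquad
A_k^{t+1}=(1-\epsilon_k)A_k^t+\epsilon_k\lambda^t. \tag{16}
$$

For accounting, the server continues these updates for $t>T$ with $a^t=(-1,\dots,-1)$ and no selections.

If only the term $k=0$ is kept, with any weight $m_0=\eta\ge1$, then $Q^t=\eta\mu^t$ is the ordinary virtual queue:

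$$
x^t=\arg\max_{x\in\mathcal X}\langle Q^t+\eta s^t,x\rangle,\qquad Q^{t+1}=[Q^t+h-x^t]^+. \tag{17}
$$

This is the form used in [2] and in the regret analysis of [1].

3) *Payment.* Write $d^t=\eta(\lambda^t-\mu^t)=\sum_km_k(\lambda^t-A_k^t)$. For a table of bids $b$, define

$$
\Psi(b)=\frac12\sum_{t\ge1}\langle\lambda^t,d^t\rangle,\qquad
V(b)=\sum_{t=1}^T\langle s^t,x^t\rangle-\Psi(b). \tag{18}
$$

With the absolute constant $C$ of Lemma 3 below, put

$$
\gamma_0=3CN\Lambda^2/L^2,\qquad D_0=\Lambda L^24^LH.
$$

A selected device is paid its bid immediately, and every device receives a final bonus. The total is

$$
P_i(b)=\sum_{t=1}^Tb_i^tx_i^t+\big[V(b)-V(\mathbf 1,b_{-i})+\gamma_0T\big], \tag{19}
$$

where $\mathbf 1$ is the sequence that bids $1$ in every round.

4) *Complexity.* Selection takes $O(NL)$ arithmetic operations per round and stores $O(NL)$ numbers. The payments require $N$ simulated runs, which are possible because the qualities are known. This raises both costs to $O(N^2L)$. By Lemma 2, each run needs $O(D_0)$ accounting rounds. Devices still send one bid per round.

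## V. Theoretical Analysis

Eq. (16) gives $d_i^t=\max\{a_i^t,-\eta\mu_i^t\}$, and $\mu^t,\lambda^t\ge0$. Consequently, for every $t\ge1$,

$$
d^t\ge a^t,\qquad d_i^t=a_i^t\ \text{ whenever }\lambda_i^t>0,\qquad |d_i^t|\le|a_i^t|\le1. \tag{20}
$$

For $t\le T$, we also have $\|a^t\|_2^2\le\|a^t\|_1\le2K$. For $t>T$, we have $d^t\le0$.

**Lemma 2 (Bounded Debt):** On every table of bids, $\|\lambda^t\|_2\le\Lambda$ for all $t$, and $\lambda^t=0$ for $t>T+D_0$. MSQ has debt at most $\Lambda\sum_km_k/\epsilon_k\le D_0$. If $T\ge D_0$, then

$$
\sum_{t\ge1}\big(\|\lambda^t\|_2^2+\|d^t\|_2^2\big)\le4N\Lambda^2T. \tag{21}
$$

*Proof:* We prove the norm bound by induction. Each $A_k^t$, and hence $\mu^t$, is a convex combination of zero and earlier vectors $\lambda^\tau$. These vectors therefore have norm at most $\Lambda$.

For $t\le T$, comparing $x^t$ with $x^\circ$ in Eq. (15) gives $\langle\mu^t,x^\circ-x^t\rangle\le2K$. Thus $\langle\mu^t,a^t\rangle\le2K-\sigma\|\mu^t\|_2$. Since $\eta\ge1$,

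$$
\|\lambda^t\|_2^2\le\|\mu^t\|_2^2+\frac2\eta\big(3K-\sigma\|\mu^t\|_2\big).
$$

If $\|\mu^t\|_2\ge3K/\sigma$, then $\|\lambda^t\|_2\le\|\mu^t\|_2$. Otherwise $\|\lambda^t\|_2\le3K/\sigma+\sqrt{2K}\le\Lambda$. For $t>T$, we have $0\le\lambda^t\le\mu^t$. This completes the induction.

Set $G^t=\sum_k(m_k/\epsilon_k)A_k^t$. Then $G^{t+1}-G^t=d^t\ge a^t$, and

$$
0\le G_i^t\le\Lambda\sum_k\frac{m_k}{\epsilon_k}=\Lambda\sum_k\frac{v_k}{2\beta_k}\le D_0.
$$

Telescoping proves the debt bound. It also gives $\sum_{t>T}|d_i^t|\le D_0$.

For $t>T$, the condition $\lambda_i^t>0$ forces $d_i^t=-1$, so it holds at most $D_0$ times. Once $\lambda_i^t=0$ at some $t>T$, the averages of device $i$ cannot increase, and $\lambda_i$ stays zero. The left side of Eq. (21) is thus at most $T(\Lambda^2+2K)+ND_0(\Lambda^2+1)$, which is at most $4N\Lambda^2T$ when $T\ge D_0$. ■

**Theorem 3:** If $T\ge D_0$, MSQ is $\gamma_0$-truthful.

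*Proof:* Take any two tables $b,b'$, and mark quantities from the run on $b'$ with a prime. We will show that

$$
\sum_{t=1}^T\langle s^t,x'^t\rangle-\Psi(b')\le V(b)+\gamma_0T. \tag{22}
$$

Suppose that $b$ contains the true costs of device $i$ and that $b'$ differs only in its bids. By Eq. (19), its utility from $b'$ is the left side of Eq. (22) plus a term that depends only on $b_{-i}$. Its truthful utility is $V(b)$ plus the same term. Hence Eq. (22) implies the theorem.

For $t\le T$, Eq. (15) and Eq. (20) give

$$
\langle s^t,x'^t-x^t\rangle\le\langle\mu^t,x^t-x'^t\rangle
\le\langle\lambda^t,a'^t-a^t\rangle+\frac{2K}\eta
\le\langle\lambda^t,d'^t-d^t\rangle+\frac{2K}\eta.
$$

For $t>T$, we have $a'^t=a^t$, so Eq. (20) gives $\langle\lambda^t,d'^t-d^t\rangle\ge0$. Therefore the left side of Eq. (22) is at most $V(b)+2KT/\eta+\mathcal E$, where

$$
\mathcal E=\sum_{t\ge1}\langle\lambda^t,d'^t-d^t\rangle-\Psi(b')+\Psi(b). \tag{23}
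$$

Although selection is nonlinear, $d$ is a linear filter of $\lambda$. Write $\hat\lambda(z)=\sum_t\lambda^tz^t$, and similarly for other sequences. Eq. (16) gives

$$
\hat d=Z\hat\lambda,\qquad Z=\sum_km_k\frac{1-z}{1-(1-\epsilon_k)z}.
$$

For $z=e^{-\mathrm i\omega}$ and $u=\tan(\omega/2)$, we have $(1-z)/(1+z)=\mathrm iu$. Hence $Z=R+\mathrm iI$, where

$$
R=\sum_{k=0}^{2L}\frac{v_ku^2}{u^2+\beta_k^2},\qquad
I=\sum_{k=0}^{2L}\frac{v_ku\beta_k}{u^2+\beta_k^2}. \tag{24}
$$

Let $\int$ denote the average over $\omega\in(-\pi,\pi)$. Parseval's identity gives

$$
\Psi(b)=\frac12\int R\,\|\hat\lambda\|_2^2\ge0. \tag{25}
$$

Substitute $\lambda'=\lambda+\xi$ in Eq. (23). The cross terms containing $R$ cancel, leaving

$$
\mathcal E=\int\Big(\operatorname{Re}\big(\mathrm iI\,\hat\lambda^*\hat\xi\big)-\frac R2\|\hat\xi\|_2^2\Big)
\le\int\frac{I^2}{2R}\,\|\hat\lambda\|_2^2. \tag{26}
$$

So the gain from lying is controlled by the imaginary part of the filter. The weights in Eq. (14) are chosen to keep it small at every frequency.

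**Lemma 3 (Filter Estimate):** Let $C_1=4\sum_{n\in\mathbb Z}(1+|n|)^42^{-|n|}$ and $C=64C_1^2$. For every $u\ne0$,

$$
\frac{I^2}R\le\frac C{L^2}\big(1+|Z|^2\big). \tag{27}
$$

*Proof of Lemma 3:* By symmetry, assume $u>0$. If $u\ge\beta_{2L}$, then $R\ge v_{2L}/2=L^2/2$, and the claim follows.

Now let $u<\beta_{2L}$. The term $k=0$ of $I$ is at most $L^2Hu=v_{2L}u/\beta_{2L}$, so

$$
I\le2\sum_{k=1}^{2L}v_k\min\{u/\beta_k,\ \beta_k/u\}. \tag{28}
$$

The sequence $v_1,\dots,v_{2L}$ is nondecreasing, and $v_L=v_{L+1}$. For $j<k$, the ratio $v_k/v_j$ is at most $1+k-j$ within the first half and at most $(1+k-j)^3$ within the second. Hence $v_k\le(1+|k-j|)^4v_j$ for all $1\le j,k\le2L$.

If $u<\beta_1$, Eq. (28) gives $I\le C_1v_1u/\beta_1$, while $R\ge v_1u^2/(2\beta_1^2)$. Thus $I^2/R\le2C_1^2/L^2$.

Otherwise choose $j$ with $\beta_j\le u<\beta_{j+1}$. The minimum in Eq. (28) is at most $2^{1-|k-j|}$, so $I\le C_1v_j$. Also $R\ge\frac12\sum_{k=1}^jv_k$.

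- If $j\le L$, then $R\ge j^2/(4L^2)$. Hence $I^2/R\le4C_1^2/L^2$.
- If $j>L$, put $p=2L+1-j$. Then $\sum_{k=1}^jv_k\ge\frac12+L^2\int_p^Lx^{-3}\,dx=L^2/(2p^2)$. Hence $v_j^2=L^4/p^6\le64R^3/L^2$, and $I^2/R\le64C_1^2R^2/L^2$.

This proves the lemma. □

By Eq. (26), Eq. (27), Parseval's identity and Eq. (21),

$$
\mathcal E\le\frac C{2L^2}\sum_{t\ge1}\big(\|\lambda^t\|_2^2+\|d^t\|_2^2\big)\le\frac{2CN\Lambda^2T}{L^2}.
$$

Since $2K/\eta\le4K/L^2\le CN\Lambda^2/L^2$, Eq. (22) follows. ■

**Theorem 4:** If $T\ge D_0$, then on every table of bids,

$$
\sum_tb_i^tx_i^t\ \le\ P_i\ \le\ \sum_tx_i^t+2\gamma_0T. \tag{29}
$$

In particular, MSQ is individually rational on every run.

*Proof:* Let $b'=(\mathbf 1,b_{-i})$. Since $s^t\ge s'^t$, Eq. (22) gives $V(b')\le V(b)+\gamma_0T$. The bonus in Eq. (19) is therefore nonnegative. Exchanging $b$ and $b'$ in Eq. (22) gives

$$
V(b)-\sum_t(1-b_i^t)x_i^t\le V(b')+\gamma_0T.
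$$

Substituting this in Eq. (19) proves the upper bound. ■

**Theorem 5:** On every instance with coherence time $w$, the regret of MSQ satisfies

$$
\rho\le\frac{2Kw}\eta\Big(1+\Lambda\sum_{k\ge1}m_k\Big)\le\frac{16K\Lambda w}H. \tag{30}
$$

*Proof:* Let $z^t=z^t(c^t)$ be any rule allowed in the definition of $\mathrm{OPT}^t$. By Eq. (15),

$$
\langle s^t,z^t-x^t\rangle\le-\langle\mu^t,a^t\rangle+\langle\mu^t,h-z^t\rangle. \tag{31}
$$

By Eq. (20), the first term on the right is at most $-\langle\lambda^t,d^t\rangle+2K/\eta$. Since $d^t\le0$ for $t>T$, Eq. (25) gives $\sum_{t\le T}\langle\lambda^t,d^t\rangle\ge2\Psi\ge0$. These terms therefore sum to at most $2KT/\eta$.

For the second term, let $\tau$ be the first round of the epoch containing $t$. The vector $\mu^\tau\ge0$ is independent of $c^t$, so $\mathbb E\langle\mu^\tau,h-z^t\rangle\le0$. Moreover,

$$
\eta(\mu^{t+1}-\mu^t)=d^t-\sum_{k\ge1}m_k(1-\epsilon_k)(\lambda^t-A_k^t).
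$$

Each coordinate of $\mu$ thus moves by at most $\Delta=(1+\Lambda\sum_{k\ge1}m_k)/\eta$ per round. Since $\|h-z^t\|_1\le2K$, the second term has mean at most $2K(w-1)\Delta$.

Together these bounds give $\rho\le2Kw\Delta$. The last inequality in Eq. (30) uses $\sum_{k\ge1}m_k\le3L^2$ and $\eta\ge L^2H/2$. ■

## VI. Tightness Analysis

**Theorem 6:** Fix $N$, $K$, $h$ and $\zeta\in(0,1)$. Suppose that $D/w$ is sufficiently large and $D\le\rho_0T/8$. Among mechanisms with debt at most $D$ and regret at most $\rho_0/2$ on every instance of coherence time $w$, the infimum of the achievable $\gamma$ is

$$
\Theta\!\left(\frac1{\log^2(D/w)}\right). \tag{32}
$$

This order is attained by a deterministic, individually rational mechanism with regret $O((w/D)^{1-\zeta})$. All constants depend only on $N$, $K$, $h$ and $\zeta$.

*Proof:* Theorem 2 gives the lower bound. For the upper bound, run MSQ with

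$$
H=w(D/w)^{1-\zeta},\qquad
L=\Big\lfloor\frac14\log_2\frac{(D/w)^\zeta}{\Lambda}\Big\rfloor.
$$

Then $D_0\le\Lambda16^LH\le D\le T$. For large $D/w$, we have $L\ge1$ and $L=\Theta(\log(D/w))$, and the bound in Eq. (30) is at most $\rho_0/2$. Lemma 2 and Theorems 3–5 give the remaining claims. ■

We finally return to the selection rule of FedFD, with equal known qualities and no perturbation. The next theorem includes its quality-to-bid ratio: take $f(b)=b_{min}/(b_{min}+(b_{max}-b_{min})b)$ and absorb the common quality into $\eta$.

**Theorem 7:** Let $f:[0,1]\to[-1,1]$ be measurable, with $\delta=f(0)-f(1/2)>0$. Use the virtual queue rule in Eq. (17) with scores $s_i^t=f(b_i^t)$. Suppose that $\eta\ge2K/(\rho_0\delta)$ and $T\ge8\Lambda\eta/\rho_0$. If some payment rule makes this selection rule $\gamma$-truthful, then

$$
\gamma\ge\frac{\kappa}{\log^2\big(2+4K\Lambda/(\rho_0\delta)\big)}. \tag{33}
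$$

The right side is independent of $\eta$ and $T$.

*Proof:* The debt bound $\Lambda\sum_km_k/\epsilon_k$ and the first inequality in Eq. (30) do not depend on the particular weights in Eq. (14). Their proofs use only positive weights, $\epsilon_0=1$, $\eta\ge1$, and scores in $[-1,1]$ determined by the current bids. They therefore apply when only the term $k=0$ is kept. Thus Eq. (17) has debt at most $D=\Lambda\eta$, and its regret measured by $f$ is at most $2Kw/\eta$.

On $\mathcal I_w$, each selection of device 1 at cost $1/2$ loses $\delta$ in the score $f$ and contributes $1/2$ to the sum in Eq. (12). The quantity in Eq. (12) is therefore at most $Kw/(\delta\eta)$.

Choose $w=\lfloor\rho_0\delta\eta/(2K)\rfloor\ge1$. Then $\rho\le\rho_0/2$, $D\le\rho_0T/8$ and $D/w\le4K\Lambda/(\rho_0\delta)$. Theorem 2 gives Eq. (33). ■

These results settle the dependence on $D/w$. The constants are large and have not been optimized. We do not determine the best dependence on $N$, $K$ and $\sigma$, or whether the upper bound persists under bid privacy or a hard budget.
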